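# A Short Proof of the Distribution Bounds for Change Detection in Graph Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stream of attributed graphs can be monitored by embedding the graphs in a vector space and testing the mean of the resulting vectors. The main theorem of Zambon, Alippi and Livi bounds the distribution of the graph statistic, from both sides, by that of the vector statistic. We prove this theorem with the triangle inequality and one application of Markov's inequality. The constants are explicit and independent of the sample size, and the multiplicative factor can be taken arbitrarily close to one. The proof needs neither of the two lemmas of the original argument, one of which is false as stated. As complements, we show that the offset in the bounds can be taken of order $n^{-1/2}$ for samples of size $n$, and that the particular constants given in the original proof are valid.

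## Nomenclature

| Symbol | Meaning |
|---|---|
| $(\mathcal G,d)$, $(\mathcal D,d')$ | Graph space and embedding space $\mathcal D=\mathbb R^M$ |
| $\zeta$ | Embedding $\mathcal G\to\mathcal D$ |
| $Q$, $F$ | Laws of a random graph $g$ and of $y=\zeta(g)$ |
| $\mathbf g$, $\mathbf y$ | Sample of $n$ graphs and its image under $\zeta$ |
| $\mu[Q]$, $\mu[\mathbf g]$ | Fréchet population and sample means |
| $\mathbb E[F]$, $\overline{\mathbf y}$ | Expectation of $y$ and average of $\mathbf y$ |
| $V$, $\sigma^2$ | $\mathbb E\,d(g,\mu[Q])^2$ and $\mathbb E\lVert y-\mathbb E[F]\rVert_2^2$ |
| $U$, $W$ | Test statistics in $\mathcal G$ and in $\mathcal D$ |
| $\Psi$, $\Upsilon$ | Cumulative distribution functions (CDFs) of $U$ and $W$ |

## I. Introduction

Classical change detection tests are designed for vectors. To apply them to graphs of varying size and without vertex correspondence, Zambon, Alippi and Livi [1] represent each graph by its distances from finitely many prototypes. One then needs to know what a significance level chosen for the vectors means for the graphs. Their main theorem [1, Prop. 1] addresses this question with a two-sided bound between two CDFs.

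The argument in [1] is built around the fact that embedding and averaging do not commute. It estimates the discrepancy between these operations and then transfers the estimate from a joint distribution to its marginals. We show that both steps can be omitted.

### A. Problem formulation

Let $\mathbf g=(g_1,\dots,g_n)$ be an i.i.d. sample from a distribution $Q$ on $(\mathcal G,d)$. Given prototypes $r_1,\dots,r_M\in\mathcal G$, put
$$\zeta(g)=[d(g,r_1),\dots,d(g,r_M)]^\top,\qquad y_i=\zeta(g_i),$$
and let $F$ be the law of $y_i$. The Fréchet means [3] $\mu[Q]$ and $\mu[\mathbf g]$ minimise, respectively,
$$\mathcal F_Q(f)=\int_{\mathcal G} d(f,g)^2\,dQ(g),\qquad \mathcal F_{\mathbf g}(f)=\frac1n\sum_{i=1}^n d(f,g_i)^2 .$$
We write $V=\mathcal F_Q(\mu[Q])$. The statistics to be compared are
$$U=d(\mu[Q],\mu[\mathbf g]),\qquad W=d'(\mathbb E[F],\overline{\mathbf y}),$$
with CDFs $\Psi$ and $\Upsilon$. Let $c,C$ be the bilipschitz constants of $\zeta$, defined in (2) below. The problem is to find a deterministic offset $b\ge0$ and a factor $p\in(0,1]$ such that
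$$p\,\Upsilon\!\left(\frac\gamma C-b\right)\ \le\ \Psi(\gamma)\ \le\ \frac1p\,\Upsilon\!\left(\frac\gamma c+b\right)\qquad\text{for all }\gamma\in\mathbb R. \tag{1}$$
The theorem in [1] asserts the existence of a pair $(p_\delta,b_\delta)$, independent of the sample, for each $\delta>0$. The pair constructed there is also independent of $n$, and $p_\delta\to1$ as $\delta\to\infty$. We require both properties as well.

### B. Contribution and paper organization

The paper provides:

- a short, self-contained proof of the theorem with these properties (Proposition 1);
- a refinement in which the offset decreases as $n^{-1/2}$ (Proposition 2);
- a proof that the numerical constants of [1] are valid for every $n$ (Proposition 3).

Section II discusses earlier work. Section III presents the argument and the theorem, Section IV treats the constants, and Section V concludes. Appendix A contains the entire proof of the theorem. Appendix B proves the two complements, on which Appendix A does not depend.

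## II. Related work

The only earlier argument for (1) that we know is the one in [1]. Its Lemma 1 uses variance decompositions to compare $\zeta(\mu[Q])$ with $\mathbb E[F]$ and $\zeta(\mu[\mathbf g])$ with $\overline{\mathbf y}$. Its Lemma 2, applied four times, converts inequalities between statistics into inequalities between CDFs. The same authors later treated other statistics without a bilipschitz assumption, using a similar conversion [2, Prop. 1].

This conversion fails in general. For nonnegative statistics $d_1,d_2$ with CDFs $\Phi_1,\Phi_2$, Lemma 2 of [1] claims in particular that $\mathbb P(d_1\le d_2)\ge p$ implies $\Phi_1\ge p\,\Phi_2$. Take $d_1\equiv3$ and $d_2$ uniform on $\{0,3\}$. The hypothesis holds with $p=1/2$, but $\Phi_1(1)=0$ and $p\,\Phi_2(1)=1/4$. The original proof therefore has a gap, although its conclusion is true.

Our ingredients are standard. Confining a Fréchet sample mean to a ball by minimality and the triangle inequality is a familiar step in consistency proofs; see Ziezold [8] and Bhattacharya and Patrangenaru [9]. Much finer estimates are available under geometric hypotheses [10], [11]. What we add is the observation that this coarse confinement already gives (1).

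For the complements we use Jain's description of graph spaces as quotients of Euclidean spaces [4]. The Euclidean behaviour of means inside a narrow cone is due to Jain [4], [5] and to Kolaczyk et al. [6]. We verify the part we need through pairwise distances, in the spirit of the equivalence between sample means and multiple alignments [7, Sec. 3.3].

## III. Distribution bounds in a stream of graphs

Section III-A describes the argument, and Section III-B states the result.

### A. The proposed argument

The argument has two steps.

*1) Reduction to two quantiles.* The CDF of a nonnegative statistic vanishes on the negative axis and never exceeds one. As a result, (1) holds for all $\gamma$ once $\Psi(Cb)\ge p$ and $\Upsilon(b)\ge p$. The joint law of $U$ and $W$ plays no role.

*2) Control by one random variable.* Both statistics are bounded in terms of $\mathcal F_{\mathbf g}(\mu[Q])$, the mean squared distance of the sample from the population mean. This variable has expectation $V$ for every $n$, so Markov's inequality controls both quantiles at once.

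### B. Theoretical results

The assumptions are those of [1].

- **(A1)** $(\mathcal G,d)$ is a graph alignment space, in particular a metric space, and $d'$ is induced by a norm.
- **(A2)** $\mathcal F_Q$ is finite, and $Q$ is supported in a cone around an asymmetric graph as in [5, Thms. 4.1 and 4.2], so that $\mu[Q]$ and $\mu[\mathbf g]$ exist and are unique.
- **(A3)** There are $c,C>0$ such that, for all $g,f\in\mathcal G$,
$$c\,d'(\zeta(g),\zeta(f))\le d(g,f)\le C\,d'(\zeta(g),\zeta(f)). \tag{2}$$

**Proposition 1** ([1, Prop. 1], with explicit constants). *Assume (A1)–(A3). For every $\delta>0$ and every $n\ge1$, the bounds (1) hold with*
$$p=p_\delta=\frac{\delta}{V+\delta},\qquad b=b_\delta=\frac2c\sqrt{V+\delta}.$$

The proof is in Appendix A. The factor $p_\delta$ is positive for every $\delta>0$ and tends to one as $\delta\to\infty$.

The two relations between significance levels that [1] derives for its claims (C1) and (C2) follow directly. If the test $U>\gamma$ has level $\alpha$, then
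$$\mathbb P\big(W\le\gamma/c+b_\delta\big)\ge p_\delta(1-\alpha).$$
If the test $W>\gamma'$ has level $\alpha'$, then
$$\mathbb P\big(U\le C(\gamma'+b_\delta)\big)\ge p_\delta(1-\alpha').$$

The proof uses less than we have assumed. It applies in any metric space where $\mathcal F_Q$ is finite and the means exist, with any measurable choice among minimisers. The graphs must have the common law $Q$ but may be dependent. The right inequality of (2) enters only through $c\le C$.

This also clarifies the meaning of (1). It compares two marginal distributions in the stationary regime, and does not say that the two tests raise alarms on the same samples.

## IV. Other choices of the constants

The constants in [1] involve a number $m>0$ with $d'(y,y')\le m\lVert y-y'\rVert_2$ on $\mathcal D$, and the quantities
$$\sigma^2=\mathbb E\lVert y_1-\mathbb E[F]\rVert_2^2,\qquad v_2=MV-\sigma^2/2 .$$
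We now obtain constants in the same terms. Here we do use independence and the cone in (A2), whose explicit form is recalled in Appendix B-A.

### A. An offset that decreases with the sample size

**Proposition 2.** *Assume (A1)–(A3). For every $p\in(0,1)$ and $n\ge1$, the bounds (1) hold with*
$$b=\frac{m\sigma}{\sqrt{n(1-p)}}.$$

Thus $p\to1$ and $b\to0$ can be achieved simultaneously as $n$ grows.

### B. The original constants

The proof in [1] arrives at
$$p=1-\frac{v_2}{\delta},\qquad b=m\sqrt{\frac{v_2+\delta}{2}}, \tag{3}$$
where $\delta>v_2$ is needed for $p$ to be positive. Besides its Lemma 2, that derivation bounds $(s+t)^2$ by $(s^2+t^2)/2$. The correct bound $2(s^2+t^2)$ would double $b$.

Since $\sigma^2\le2v_2$ by (8) below, the offset of Proposition 2 at this value of $p$ is at most $m\sqrt{2\delta/n}$. It is therefore smaller than the doubled offset for all $n$, and smaller than the offset in (3) for $n\ge4$. A further argument shows that (3) needs no correction even for the smallest samples.

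**Proposition 3.** *Assume (A1)–(A3). For every $\delta>v_2$ and $n\ge1$, the bounds (1) hold with the constants (3).*

Both propositions are proved in Appendix B.

## V. Conclusions

The distribution bounds of [1] follow from one tail estimate on the spread of the sample about its population mean. No comparison between the embedded mean and the mean of the embeddings is required, and the faulty conversion lemma is avoided. The same reduction gives an offset of order $n^{-1/2}$ when the geometry of the support is used. The original constants remain valid, so applications that rely on them need no change.

## Appendix A. Proof of Proposition 1

**1.** For any $b\ge0$ and $p\in(0,1]$, the bounds (1) follow from
$$\Psi(Cb)\ge p\qquad\text{and}\qquad\Upsilon(b)\ge p. \tag{4}$$
Indeed, if $\gamma<Cb$, the left side of (1) is zero. Otherwise $\Psi(\gamma)\ge p\ge p\,\Upsilon(\gamma/C-b)$. Likewise, if $\gamma<0$, then $\Psi(\gamma)=0$. Otherwise $\Upsilon(\gamma/c+b)\ge p\ge p\,\Psi(\gamma)$.

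**2.** Put $\rho=\sqrt{V+\delta}$. Since $\mathbb E\,\mathcal F_{\mathbf g}(\mu[Q])=V$, Markov's inequality and the minimality of $\mu[\mathbf g]$ give
$$\mathcal F_{\mathbf g}(\mu[\mathbf g])\le\mathcal F_{\mathbf g}(\mu[Q])\le\rho^2$$
with probability at least $1-V/\rho^2=p_\delta$. On this event, by Cauchy–Schwarz, the average distance of the sample from either mean is at most $\rho$. Hence
$$U\le\frac1n\sum_i\big[d(\mu[Q],g_i)+d(g_i,\mu[\mathbf g])\big]\le2\rho .$$
On the same event, with $z=\zeta(\mu[Q])$, convexity of the norm and (2) give
$$cW\le c\,d'(\mathbb E[F],z)+c\,d'(\overline{\mathbf y},z)\le\mathbb E\,d(g_1,\mu[Q])+\frac1n\sum_i d(g_i,\mu[Q])\le\sqrt V+\rho\le2\rho .$$
Finally, (2) applied to two distinct graphs gives $c\le C$. So $2\rho=c\,b_\delta\le C\,b_\delta$, and (4) holds. ∎

## Appendix B. Proofs of Section IV

### A. Fréchet means in the cone

The graph space in (A1)–(A2) is the quotient of a Euclidean space of attribute matrices by the finite group $\Pi$ of vertex permutations, which acts by linear isometries [4, Thm. 3.1]. Writing $[x]$ for the graph represented by $x$,
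$$d([x],[x'])=\min_{\pi\in\Pi}\lVert x-\pi x'\rVert .$$
Let $x_0$ represent the asymmetric graph in (A2), and let $\varphi$ be the least angle between $x_0$ and $\pi x_0$ for $\pi\ne\mathrm{id}$. We use the cone condition in the explicit form of [6, Thm. 4.5], identified there with [5, Thm. 4.2]: the graphs in the support of $Q$ have representatives in the closed convex cone $K$ of vectors at angle at most $\varphi/4$ from $x_0$. If $\Pi$ is trivial, take $K$ to be the whole space.

**1.** Let $x,x'\in K$ be nonzero and let $\pi\ne\mathrm{id}$. The triangle inequality for angles gives
$$\angle(x,x')\le\varphi/2\le\angle(x,\pi x').$$
Since $\lVert\pi x'\rVert=\lVert x'\rVert$, we obtain $d([x],[x'])=\lVert x-x'\rVert$. This also holds when one of the vectors is zero.

**2.** Let $x,x'$ be i.i.d. square-integrable vectors in $K$, and fix a graph $[w]$. Let $\tilde x,\tilde x'$ be the representatives of $[x],[x']$ nearest to $w$, with ties broken by a fixed ordering of $\Pi$. The variance of a random vector is half its mean squared distance from an independent copy. Therefore
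$$\begin{aligned}
\mathbb E\,d([x],[w])^2&=\mathbb E\lVert\tilde x-w\rVert^2\ \ge\ \tfrac12\,\mathbb E\lVert\tilde x-\tilde x'\rVert^2\\
&\ge\tfrac12\,\mathbb E\,d([x],[x'])^2=\mathbb E\lVert x-\mathbb Ex\rVert^2=\mathbb E\,d([x],[\mathbb Ex])^2,
\end{aligned}\tag{5}$$
where the last two equalities use Part 1 and $\mathbb Ex\in K$. Thus $[\mathbb Ex]$ is a Fréchet mean.

**3.** Write $g_i=[x_i]$ with $x_i\in K$, and apply Part 2 to $Q$ and to the empirical distribution. By uniqueness, $\mu[Q]=[\mathbb Ex_1]$ and $\mu[\mathbf g]=[\overline{\mathbf x}]$. The Euclidean variance identities now give
$$\mathbb E\,U^2=\frac Vn,\qquad\mathbb E\,\mathcal F_{\mathbf g}(\mu[\mathbf g])=\Big(1-\frac1n\Big)V. \tag{6}$$

### B. Proof of Proposition 2

Let $g,g'$ be independent with law $Q$. By (5) and (2),
$$V=\tfrac12\,\mathbb E\,d(g,g')^2\le\tfrac12\,C^2m^2\,\mathbb E\lVert\zeta(g)-\zeta(g')\rVert_2^2=C^2m^2\sigma^2 .$$
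Together with (6) and $\mathbb E\lVert\overline{\mathbf y}-\mathbb E[F]\rVert_2^2=\sigma^2/n$, this yields
$$\mathbb E\,(U/C)^2\le\frac{m^2\sigma^2}{n},\qquad\mathbb E\,W^2\le\frac{m^2\sigma^2}{n}. \tag{7}$$
If $\sigma>0$, Markov's inequality gives (4). If $\sigma=0$, both statistics vanish almost surely, and (4) holds as well. ∎

### C. Proof of Proposition 3

**1.** This part repeats the computation behind [1, Lemma 1]. Each coordinate of $\zeta$ is 1-Lipschitz, so $\lVert\zeta(g)-\zeta(f)\rVert_2^2\le M\,d(g,f)^2$. Average over $Q$ with $f=\mu[Q]$, and over the sample with $f=\mu[\mathbf g]$, to obtain
$$\lVert\mathbb E[F]-\zeta(\mu[Q])\rVert_2^2+\sigma^2\le MV, \tag{8}$$
$$\lVert\overline{\mathbf y}-\zeta(\mu[\mathbf g])\rVert_2^2+\frac1n\sum_i\lVert y_i-\overline{\mathbf y}\rVert_2^2\le M\,\mathcal F_{\mathbf g}(\mu[\mathbf g]). \tag{9}$$
In particular $\sigma^2\le2v_2$. If $v_2=0$, both statistics vanish almost surely by (7), and the claim follows. Otherwise, set
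$$a=\frac{\lVert\mathbb E[F]-\zeta(\mu[Q])\rVert_2}{\sqrt{v_2}},\qquad A=\frac{\lVert\overline{\mathbf y}-\zeta(\mu[\mathbf g])\rVert_2}{\sqrt{v_2}},\qquad\theta=\frac{MV-\sigma^2}{v_2}.$$
Then $\theta\in[0,1]$ and $\sigma^2/v_2=2(1-\theta)$. From (8), and from the expectation of (9) combined with (6),
$$a^2\le\theta,\qquad\mathbb EA^2\le(1-1/n)\,\theta .$$

**2.** Let $(X,X')$ be either of the pairs
$$\frac{(U/C,\ W)}{m\sqrt{v_2}},\qquad\frac{(W,\ U/c)}{m\sqrt{v_2}} .$$
In both cases, the triangle inequality, (2) and (7) give
$$X\le X'+A+a,\qquad\mathbb EX^2\le2(1-\theta)/n .$$
Put $\kappa=\delta/v_2>1$ and $\beta=\sqrt{(1+\kappa)/2}>1$. The constants (3) are then $p=1-1/\kappa$ and $b=m\sqrt{v_2}\,\beta$. The two halves of (1) amount to
$$\mathbb P(X\le t+\beta)\ge p\,\mathbb P(X'\le t)\qquad\text{for all }t\in\mathbb R, \tag{10}$$
one for each pair. The right side is zero for $t<0$, so let $t\ge0$.

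**3.** If $n=1$, then $A=0$ and $a<\beta$. Thus $X\le X'+\beta$, and (10) holds.

If $n\ge2$ and $\theta\ge1/2$, then $\mathbb EX^2\le1/2$. Thus $\mathbb P(X>\beta)\le1/(2\beta^2)<1/\kappa$, and the left side of (10) is at least $p$.

**4.** Finally, let $n\ge2$ and $\theta<1/2$. The variable $T=X^2+2A^2$ satisfies
$$\mathbb ET\le\frac{2(1-\theta)}n+2\Big(1-\frac1n\Big)\theta=1-\Big(1-\frac2n\Big)(1-2\theta)\le1 .$$
Define $B_1=\{X>t+\beta\}$ and $B_2=B_1\cap\{X'\le t\}$. On $B_1$ we have $T\ge\beta^2\ge1$. On $B_2$ we also have $A>\beta-a>\beta-1/\sqrt2>0$, so
$$T\ge\beta^2+2\big(\beta-1/\sqrt2\big)^2=\kappa+\big(\beta-\sqrt2\big)^2\ge\kappa .$$
Consequently $\mathbb P(B_1)+(\kappa-1)\,\mathbb P(B_2)\le\mathbb ET\le1$, that is, $\mathbb P(B_2)\le\mathbb P(B_1^c)/(\kappa-1)$. It follows that
$$\mathbb P(X'\le t)\le\mathbb P(B_1^c)+\mathbb P(B_2)\le\frac{\kappa}{\kappa-1}\,\mathbb P(B_1^c)=\frac1p\,\mathbb P(X\le t+\beta),$$
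which is (10). ∎
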